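\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ss}{\mathscr{S}}
\newcommand{\Tt}{\mathscr{T}}
\newcommand{\Ee}{\mathscr{E}}
\newcommand{\Ww}{\mathscr{W}}
\newcommand{\Aa}{\mathscr{A}}
\newcommand{\Bb}{\mathscr{B}}
\newcommand{\hV}{\hat{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact elliptical graphical modelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elliptical graphical modelling replaces the sample covariance matrix by a robust scatter estimator and justifies the Gaussian methods asymptotically. We ask whether they can be made exact: is there an estimator that has, up to scale, precisely the Wishart distribution with $m$ degrees of freedom at every $p$-variate elliptical distribution? With a bounded sample size there is none, even within a single $t$ family. With a two-stage sample there is one, without any moment condition. Every scale-invariant Gaussian procedure, including deviance tests and model selection for arbitrary graphs, then keeps its exact null and non-null distributions. For a known centre we determine the price. The smallest worst-case expected sample size is $\{c_p+o(1)\}m$ as $m\to\infty$, with an explicit constant $c_p\le 2$. This constant equals the variance factor $1+2/p$ of Tyler's estimator only for $p=2$, and it tends to about $1.39$ as $p$ grows. An unknown centre at most doubles the price.
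\end{abstract}

\maketitle

\section{Introduction and notation}

Gaussian graphical modelling has an exact distribution theory. The sample covariance matrix follows a Wishart law, which determines the finite-sample behaviour of partial correlations, deviance tests and model selection procedures. \citet{VF} extend these methods to elliptical distributions by plugging in an affine equivariant scatter estimator, and \citet{VT} treat non-decomposable graphs. Both extensions are asymptotic, and Vogel and Fried leave the finite-sample behaviour as an open problem. In their simulations the estimator of \citet{Ty1}, at any elliptical distribution, behaves like the Gaussian sample covariance matrix apart from the variance factor $1+2/p$. They therefore suggest carrying over the Gaussian small-sample techniques. We study how far this programme can be taken. Can an estimator have exactly the Wishart law, up to scale, at every elliptical distribution, and how many observations does it need per degree of freedom?

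The earlier comparisons known to us are approximations. \citet{Du} and \citet{ZCS} show that Tyler's estimator is close to a Gaussian sample covariance matrix in growing dimension. \citet{DP} propose Wishart approximations to the laws of M-estimators. \citet{FM} and \citet{LR} prove finite-sample error bounds, in the latter paper of the Gaussian order. Tyler's estimator is exactly distribution-free when the centre is known, but this does not give it the Gaussian distribution theory: the null law of a test statistic computed from it may still depend on the unknown shape.

This article shows that an exact Wishart law is impossible for every fixed sample size, that it is possible with two-stage sampling, and what the second option costs. The first two statements follow the pattern found by \citet{Da} and \citet{St} for tests whose power is free of an unknown variance. The cost is a supremum of ratios of Kullback--Leibler divergences, and it exceeds $1+2/p$ as soon as $p\ge3$. The same constant is the sharp threshold for a fixed-sample version, in which the estimator may abstain with small probability and all Gaussian bounds on error probabilities remain valid.

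Several ideas come from elsewhere. Exact simulation of one unknown law from another is the Bernoulli factory problem of \citet{KO}, and \citet{NP} and \citet{HNP} relate its cost to smoothness. Our second stage uses the iterated bias correction of \citet{HM} and \citet{Ko}, modified so that all its terms are nonnegative. For two parameter values, \citet{MPST} compare large fixed samples through R\'enyi divergences, and \citet{MS} express the cost of sequential Brownian sampling through Kullback--Leibler divergences. Continuation to complex parameters as a source of non-existence results goes back to \citet{Li}.

We end this section with notation. The dimension $p\ge2$ is fixed, and $\sigma=1+2/p$. Let $\Ss$ be the set of positive definite $p\times p$ matrices with determinant one, and write $[A]=\det(A)^{-1/p}A$. Let $\Tt$ be the space of symmetric matrices with trace zero, $d$ its dimension, and $|\cdot|$ the Frobenius norm. Put
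\[
 \delta(S,V)=|\log(V^{-1/2}SV^{-1/2})|,\qquad \delta(S)=\delta(S,I),\qquad \psi(t)=\min(t,t^2).
\]
The metric $\delta$ and its Riemannian volume $dS$ on $\Ss$ are invariant under inversion and under $S\mapsto[ASA^T]$. A function $f$ on $\Ss$ is called radial if it depends only on the eigenvalues of its argument. We then write $f(S,V)=f(V^{-1/2}SV^{-1/2})$. By invariance, $\int f(S,V)\,dV=\int f$ for every $S$.

\section{Elliptical graphical models}

For $S\in\Ss$ let $\Ee_p(S)$ be the class of distributions with a density $g(x^TS^{-1}x)$, where $g$ is arbitrary. The centre is thus zero, except where we say that it is unknown. The elliptical graphical model $\Ee_p(G)$ of a graph $G$ is the union of the $\Ee_p(S)$ for which $S^{-1}$ vanishes at the missing edges of $G$. Let $X_1,X_2,\ldots$ be independent with distribution $F\in\Ee_p(S)$.

For an integer $m\ge p$ let $\Ww_m(S)$ be the law of $[\sum_{i=1}^mY_iY_i^T]$, where the $Y_i$ are independent $N_p(0,S)$. Integrating the scale out of the Wishart density shows that $\Ww_m(S)$ has the density $V\mapsto w_m(S,V)$, where
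\begin{equation}\label{wish}
 w_m(S)=\gamma_me^{-m\Lambda(S)},\qquad \Lambda(S)=\frac p2\log\frac{\tr S^{-1}}p,
\end{equation}
and $\gamma_m$ is a normalizing constant. The directions $u_i=X_i/|X_i|$ have density $(u^TS^{-1}u)^{-p/2}$ with respect to the uniform distribution on the sphere, whatever $g$ is \citep{Ty2}. Let
\[
 \ell_n(S)=\frac p2\sum_{i=1}^n\log(u_i^TS^{-1}u_i),\qquad \lambda(S)=\frac p2E\log(u^TS^{-1}u),
\]
where $u$ is uniform. Tyler's estimator minimizes $\ell_n$. For $z\in\Tt$ we have $E(u^Tzu)^2=2|z|^2/\{p(p+2)\}$, and hence
\begin{equation}\label{local}
 \Lambda(e^z)=\frac{|z|^2}4+O(|z|^3),\qquad \lambda(e^z)=\frac{|z|^2}{4\sigma}+O(|z|^3).
\end{equation}

An estimator consists of a finite stopping time $N$ and a matrix $\hV\in\Ss$ determined by $X_1,\ldots,X_N$. Both may use random numbers independent of the data. We call it \emph{exact of order $m$} if
\[
 \hV\sim\Ww_m(S)\qquad\text{for all }S\in\Ss\text{ and all }F\in\Ee_p(S).
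\]
It is equivariant if replacing each $X_i$ by $AX_i$, for invertible $A$, turns the conditional law of $(N,\hV)$ given the data into that of $(N,[A\hV A^T])$.

\section{Fixed-sample estimation}

Consider the $t$ densities
\[
 f_K(x)\propto\det(K)^{1/2}(1+x^TKx)^{-(\nu+p)/2}
\]
with known $\nu>0$ and positive definite $K$.

\begin{theorem}\label{nogo}
Let $n\ge1$ and $m\ge p$. No randomized function of $n$ independent observations from $f_K$ has the law $\Ww_m([K^{-1}])$ for all $K$ in a non-empty open set. In particular, no exact estimator has a bounded sample size.
\end{theorem}

The statement holds however large $n$ and $\nu$ are, and it assumes neither equivariance nor continuity. The proof also covers non-integer degrees of freedom $m>p-1$. Thus no choice of an effective sample size, and no further correction, makes the Wishart approximation to Tyler's estimator exact.

\section{Two-stage estimation}

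The price of exactness is the constant
\[
 c_p=\sup_{S\in\Ss,\ S\ne I}\ \frac{\Lambda(S)}{\lambda(S)}.
\]
It can be found by a maximization in one variable.

\begin{proposition}\label{const}
Let $B$ have the beta distribution with parameters $1/2$ and $(p-1)/2$. Then
\begin{equation}\label{cp}
 c_p=\sup_{t>0}\ \frac{p\log(1+t/p)-\log(1+t)}{p\,E\log(1+tB)-\log(1+t)}.
\end{equation}
Moreover $c_2=2$, and
\[
 1+\frac2p<c_p\le\frac{3p-2}{2p-2}\quad(p\ge3),\qquad
 \lim_{p\to\infty}c_p=\sup_{s>0}\frac{\log(1+s)}{E\log(1+s\chi_1^2)}.
\]
\end{proposition}

Numerically the limit is about $1.39$. The following is our main result.

\begin{theorem}\label{main}
\begin{enumerate}[(i)]
\item For every $m\ge p$ there is an equivariant two-stage estimator that is exact of order $m$ and uses only the directions $u_i$. The law of its sample size $N$ does not depend on $F$, and $EN<\infty$. As $m\to\infty$, the probability that the second stage is needed tends to zero, and $N/m\to c_p$ in mean.
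\item Every sequence of exact estimators of orders $m\to\infty$ satisfies
\[
 \liminf_{m\to\infty}\ \sup_F\ E_F(N)/m\ \ge\ c_p.
\]
\item If the centre is unknown, there are translation invariant and equivariant exact estimators of every order $m\ge p$, with $EN/m\to2c_p$.
\end{enumerate}
\end{theorem}

The first stage takes $n$ observations, with $n$ slightly larger than $c_pm$. It draws a matrix from the density proportional to $\exp(-\beta\ell_n)$, which amounts to perturbing Tyler's estimator, and retains the draw if it passes a check. The check is such that the retained draws have a sub-density $q(S,\cdot)$ below $w_m(S,\cdot)$ everywhere. If the draw is discarded, the second stage uses new observations to sample exactly from the normalized difference $w_m(S,\cdot)-q(S,\cdot)$, although $S$ is unknown. Some remarks are in order.
\begin{enumerate}[(a)]
\item The estimator also provides Gaussian data. Let $O$ be an independent, uniformly distributed $m\times p$ matrix with orthonormal columns. Then $O\hV^{1/2}$ is distributed as a sample of size $m$ from $N_p(0,S)$, divided by one common scalar.
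\item Since only directions are used in part (i), the lengths of the observations may have different distributions, be dependent, or be altered arbitrarily.
\item By (\ref{local}), the factor $1+2/p$ is the limit of $\Lambda/\lambda$ at $I$. An exact estimator must also reproduce the exponentially small probabilities of large errors, so all other shapes matter. Formula (\ref{cp}) shows that the hardest ones arise from a rank-one increase of the concentration matrix.
\end{enumerate}

When the sample size $n$ is given, we allow the estimator to abstain, that is, to return no matrix. We call it \emph{conservative of order $m$} if
\begin{equation}\label{cons}
 \pr_F(\hV\in H)\le\Ww_m(S)(H)
\end{equation}
for all Borel sets $H\subset\Ss$, all $S$ and all $F\in\Ee_p(S)$. The two sides of (\ref{cons}) then differ by at most the probability of abstention. An exact estimator that abstains when $N>n$ is conservative, for every $n$.

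\begin{theorem}\label{fixed}
Let $m\to\infty$ and $n/m\to\theta\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $\theta>c_p$, there are conservative estimators of order $m$ whose probability of abstention does not depend on $F$ and tends to zero.
\item If $\theta<c_p$, there is an elliptical distribution at which every sequence of conservative estimators of order $m$ abstains with probability tending to one.
\end{enumerate}
\end{theorem}

\section{Testing}

For a graph $G$ and positive definite $A$, let $h_G(A)$ be the positive definite matrix that agrees with $A$ on the diagonal and on the edges of $G$, and whose inverse vanishes elsewhere \citep[Chapter~5]{La}. For graphs $G_0\subset G_1$ define
\[
 \hat D(G_0,G_1)=m\{\log\det h_{G_0}(\hV)-\log\det h_{G_1}(\hV)\}.
\]

\begin{corollary}\label{test}
Let $\hV$ be exact of order $m$.
\begin{enumerate}[(i)]
\item At every $F\in\Ee_p(S)$, all the deviances $\hat D(G_0,G_1)$ and all the partial correlations of $\hV$ have the same joint law as their classical counterparts for $m$ observations from $N_p(0,S)$ with known mean.
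\item Let $G_0$ and $G_1$ be decomposable. Pass from $G_1$ to $G_0$ through decomposable graphs by deleting one edge at a time, and let $s_k$ be the size of the clique from which the $k$th edge is deleted. At every $F\in\Ee_p(G_0)$, the statistic $\hat D(G_0,G_1)$ is distributed as $-m\sum_k\log B_k$, where the $B_k$ are independent beta variables with parameters $(m-s_k+1)/2$ and $1/2$.
\item For an arbitrary graph $G_0$, the conditional law of $\hV$ given $[h_{G_0}(\hV)]$ is the same for all $F\in\Ee_p(G_0)$. Hence $\hat D(G_0,G_1)$ gives an exact conditional test.
\end{enumerate}
\end{corollary}

Two remarks concern the use of a conservative estimator at a fixed sample size.
\begin{enumerate}[(a)]
\item Suppose that nothing is rejected when the estimator abstains. By (\ref{cons}), every Gaussian bound on the size, the familywise error rate or the false discovery rate of a scale-invariant procedure holds at all elliptical distributions. There is no additive error, so this applies to arbitrarily small levels and to hypotheses chosen by a stepwise search.
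\item By Theorem \ref{fixed}, such tests can attain the local power of the Gaussian tests with $n/c_p$ observations. The asymptotic test based on Tyler's estimator corresponds to $n/\sigma$ observations. The ratio $\sigma/c_p$ exceeds $2/3$ in every dimension. For $p=5$, the dimension in the simulations of \citet{VF}, it is at least $56/65$.
\end{enumerate}

\section{Conclusion}

The whole finite-sample Gaussian theory of shape is available under ellipticity, provided that the sample size may be random. Besides graphical modelling this covers, for instance, canonical correlations, principal axes and tests of sphericity. With a known centre, one Gaussian degree of freedom costs asymptotically $c_p\le2$ observations, and no exact method is cheaper in the worst case.

Some questions remain. For an unknown centre we only show that the best constant lies between $c_p$ and $2c_p$. Exactness holds for all $m\ge p$, but the cost is determined for fixed $p$, and we have not tracked how the remainder depends on $p$. The construction is designed for the proof, and we have not studied its numerical implementation. Finally, the results concern arbitrary tails. They make no claim about outliers that disturb the directions.

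\appendix
\section{Proofs}

Constants $c,C>0$ depend only on $p$ unless stated otherwise.

\begin{proof}[Proof of Theorem \ref{nogo}]
Here constants may depend on anything except $t$. For positive definite $K$, the density of $\Ww_m([K^{-1}])$ with respect to $\Ww_m(I)$ is
\[
 L_K(V)=\det(K)^{m/2}\{\tr(KV)/\tr V\}^{-mp/2}.
\]
Suppose that a Markov kernel $Q$ satisfies
\begin{equation}\label{ident}
 \int Q(x_1,\ldots,x_n;H)\prod_{i=1}^nf_K(x_i)\,dx=\int_HL_K\,d\Ww_m(I)
\end{equation}
for all Borel sets $H$ and all $K$ in an open set. The complex symmetric matrices with positive definite real part form a convex domain. On it $\det K\ne0$, and $1+x^TKx$ and $\tr(KV)$ have positive real part. So $f_K$ and $L_K$ extend holomorphically, with locally uniform integrable bounds. By the identity theorem, (\ref{ident}) holds on the whole domain. A Markov kernel does not increase the total variation of a complex measure, and therefore
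\begin{equation}\label{tv}
 \int|L_K|\,d\Ww_m(I)\le\Big(\int|f_K|\,dx\Big)^n.
\end{equation}

Take $K=I+\mathrm{i}t(e_1e_2^T+e_2e_1^T)$, where $t\ge1$ and $e_1,e_2$ are the first two unit vectors. Then $\det K=1+t^2$. For $0<s<1$,
\[
 |f_K(x)|=(1+t^2)^{1/2}\Big|1+\frac{2\mathrm{i}tx_1x_2}{1+|x|^2}\Big|^{-(\nu+p)/2}f_I(x)
 \le Ct^{1-s}\,\frac{(1+|x|^2)^s}{|x_1x_2|^s}\,f_I(x),
\]
where $x_1,x_2$ now denote coordinates. The last function is integrable, as one sees in polar coordinates. The right-hand side of (\ref{tv}) is thus at most $Ct^{n(1-s)}$.

On the other hand,
\[
 |L_K(V)|=(1+t^2)^{m/2}\,|1+2\mathrm{i}tv_{12}/\tr V|^{-mp/2}.
\]
The law $\Ww_m(I)$ is invariant under rotations in the plane of $e_1$ and $e_2$. Hence $2v_{12}/\tr V$ is distributed as $\xi\sin\phi$, with $\phi$ uniform on $(0,2\pi)$ and $|\xi|\le1$. It lies in $[-1/t,1/t]$ with probability at least $c/t$. The left-hand side of (\ref{tv}) is thus at least $ct^{m-1}$. Choosing $s$ with $n(1-s)<m-1$ and letting $t\to\infty$ gives a contradiction.
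\end{proof}

\begin{proof}[Proof of Proposition \ref{const}]
Let $k_1,\ldots,k_p$ be the eigenvalues of $S^{-1}$. Writing $u$ as the direction of a standard normal vector and using Frullani's integral gives
\[
 \frac2p\lambda(S)=\int_0^\infty\Big\{(1+s)^{-p/2}-\prod_j(1+sk_j)^{-1/2}\Big\}\frac{ds}s.
\]
Fix $s$, and minimize $\prod_j(1+sk_j)$ over the compact set on which $\sum k_j$ and $\prod k_j$ are given. Suppose that three of the eigenvalues satisfy $k_1<k_2\le k_3$. For small $\epsilon>0$ the polynomial $(x-k_1)(x-k_2)(x-k_3)-\epsilon x$ has three positive roots. They have the same sum and product as $k_1,k_2,k_3$ and a smaller sum of pairwise products, so they give a smaller value. At the minimum, therefore, all eigenvalues but the largest are equal. This configuration is determined by the sum and the product, and does not depend on $s$. Hence for given $\Lambda(S)$, the value $\lambda(S)$ is least when $S^{-1}=[I+te_1e_1^T]$ for some $t\ge0$. This proves (\ref{cp}).

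Denote the ratio in (\ref{cp}) by $R_p(t)$, and put
\[
 y(t)=E\frac1{1+tB},\qquad y_1(t)=\frac p{p+t},\qquad y_2(t)=1-\frac t{p(1+t)}.
\]
The map $f\mapsto\int_0^t\{1-f(s)\}\,ds/s$ sends these functions to $E\log(1+tB)$, $\log(1+t/p)$ and $p^{-1}\log(1+t)$. Let $\mathscr{L}f=2t(1+t)f'+(p-2+t)f-(p-2)$. The recursion $(2j+p)EB^{j+1}=(2j+1)EB^j$ and analyticity give $\mathscr{L}y=0$. For $b>1$ and $y_b^*=\{y_1+(b-1)y_2\}/b$, direct calculation gives
\[
 \mathscr{L}y_b^*=\frac{(p-1)t^2}{bp(1+t)}\{b-1-k(t)\},\qquad k(t)=\frac{2p(1+t)}{(p+t)^2}.
\]
The function $t^{(p-2)/2}(1+t)^{(3-p)/2}(y_b^*-y)$ vanishes at zero, and its derivative has the sign of $b-1-k(t)$. Also, $y_b^*\ge y$ on $[0,t]$ implies $R_p(t)\le b$, and likewise with both inequalities reversed. Consequently
\[
 1+\min_{[0,t]}k<R_p(t)\le1+\max_{[0,t]}k.
\]
Now $k(0)=2/p$, and $k$ increases up to its maximum $p/(2p-2)$ at $t=p-2$. This proves the bounds for $p\ge3$ and, on letting $t\to0$, that $c_2=2$.

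Finally let $p\to\infty$ and $t/p\to s\in[0,\infty]$. If $0<s<\infty$, then $R_p(t)\to\log(1+s)/E\log(1+s\chi^2_1)$, because $pB$ has mean one and converges in law to $\chi_1^2$. This limit exceeds one. If $s=0$, then $\max_{[0,t]}k\to0$, so $R_p(t)\to1$. If $s=\infty$, divide numerator and denominator by $p$. The former tends to infinity, and their difference lies between $0$ and $E\max\{0,-\log(pB)\}$, which is bounded. Again $R_p(t)\to1$, and the limit of $c_p$ follows.
\end{proof}

For Theorem \ref{main} we need some calculus on $\Ss$. Let $z^*$ be the largest eigenvalue of $-z$. On $\Tt$ we have $c|z|\le z^*\le|z|$ and $\Lambda(e^z)=pz^*/2+O(1)$. Since $\Lambda>0$ away from $I$, (\ref{local}) gives
\begin{equation}\label{Lam}
 c\,\psi\{\delta(S)\}\le\Lambda(S)\le C\psi\{\delta(S)\}.
\end{equation}
In the coordinates $S=e^z$, the volume $dS$ has a continuous density that equals one at zero and is at most $Ce^{C|z|}$.

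We regard a function on $\Ss$ also as a function of a matrix $g$ with $|\det g|=1$, through $S=gg^T$, and define
\[
 |\nabla^if|(S)=\sup\big|\partial_{t_1}\cdots\partial_{t_i}f(ge^{t_1A_1}\cdots e^{t_iA_i})\big|_{t=0}.
\]
The supremum is over real matrices $A_j$ with trace zero and $|A_j|\le1$, and it does not depend on the choice of $g$. The product and chain rules hold. For $z\in\Tt$, composing $f$ with $g\mapsto ge^{z/2}$ conjugates the $A_j$ by $e^{z/2}$, which costs a factor of at most $e^{i|z|}$. We use only orders $i\le4$.

For a nonzero positive semidefinite $M$, the derivatives of $\log\tr(S^{-1}M)$ are bounded uniformly in $S$ and $M$. Indeed, translation by $g$ and rescaling reduce this to $S=I$ and $\tr M=1$, which is a compact family. Integrating along the geodesic from $I$, where $\nabla\Lambda$ vanishes, we obtain for $i\ge1$
\begin{equation}\label{der}
\begin{aligned}
 |\nabla^i\Lambda|&\le C, & |\nabla\Lambda|&\le C\min(\delta,1),\\
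 |\nabla^i\ell_n|&\le Cn,\qquad & |\nabla\ell_n|&\le|\nabla\ell_n|(I)+Cn\min(\delta,1).
\end{aligned}
\end{equation}
For $a\ge1$ put $\rho_a(S)=a^{1/2}+a\min\{\delta(S),1\}$. Then
\begin{equation}\label{wder}
 |\nabla^iw_m|\le C\rho_m^iw_m,\qquad L\rho_m\le\rho_{L^2m}\le L^2\rho_m\quad(L\ge1).
\end{equation}

The second stage rests on two lemmas.

\begin{lemma}\label{pilot}
For $n\ge p+1$ there is an equivariant estimator $T_n\in\Ss$, depending only on $u_1,\ldots,u_n$, such that $\pr_S\{\delta(T_n,S)>t\}\le Ce^{-cn\psi(t)}$ for all $t>0$.
\end{lemma}

\begin{proof}
For $p+1$ observations $X_0,\ldots,X_p$, write $X_0=\sum_{i=1}^pa_iX_i$ and put $U=[\sum_ia_i^2X_iX_i^T]$. This is equivariant and does not change when observations are rescaled. Let $S=I$, and let $\Delta_i$ be the determinant of the $p$ directions other than $u_i$. By Cramer's rule $U=[MM^T]$, where $M$ has columns $\Delta_iu_i$ $(i=1,\ldots,p)$. Since $|M|\le p^{1/2}$ and $|\det M|=\prod_{i=0}^p|\Delta_i|$, we get
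\[
 |\log U|\le C-C\sum_{i=0}^p\log|\Delta_i|.
\]
Each $\Delta_i^2$ is a product of independent beta variables, so $|\log U|$ has an exponential moment. By orthogonal invariance $E\log U=0$.

Compute $U_1,\ldots,U_k$ from $k=\lfloor n/(p+1)\rfloor$ disjoint blocks, and let $T_n$ minimize $(2k)^{-1}\sum_j\delta(T,U_j)^2$. The space $\Ss$ is complete, simply connected and of nonpositive curvature. The objective therefore has Hessian at least the identity, and its gradient at $I$ is $-k^{-1}\sum_j\log U_j$ \citep{Ka}. So the minimizer is unique and equivariant, and $\delta(T_n)\le|k^{-1}\sum_j\log U_j|$. Bernstein's inequality, applied to each coordinate, completes the proof.
\end{proof}

For radial $f$ put $P_nf(S)=E_Sf(T_n)$, which is again radial. Let $f$ be a radial probability density. If we compute $T_n$ and draw $V$ from $f(T_n,\cdot)$, then by equivariance $V$ has the density $(P_nf)(S,\cdot)$. In particular $P_n$ preserves integrals.

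\begin{lemma}\label{factory}
Let $a\ge1$, and let $r$ be a positive, integrable, radial function with three continuous derivatives, such that $|\nabla^ir|\le\rho_a^ir$ for $i=1,2,3$. Then there are integers $n_k$ and radial functions $f_k\ge0$ with
\[
 r=\sum_kP_{n_k}f_k,\qquad\sum_kn_k\int f_k\le C\int\rho_a^2r.
\]
Consequently there is an equivariant estimator with density exactly $r(S,\cdot)/\int r$ for every $S$. Its sample size is drawn independently of the data and has mean at most $C\int\rho_a^2r/\int r$.
\end{lemma}

\begin{proof}
For the consequence, choose $k$ with probability $\int f_k/\int r$, compute $T_{n_k}$, and draw from $f_k(T_{n_k},\cdot)/\int f_k$. To obtain the representation, write $\rho=\rho_a$ and
\[
 \|f\|_s=\max_{0\le i\le s}\ \sup_{\Ss}\ \frac{|\nabla^if|}{\rho^ir},
\]
so that $\|r\|_3=1$.

\emph{Step 1: an approximate identity.} Let $J\ge0$ be the least integer with $4^J\ge a$. Let $\omega$ be smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Put $\omega_{-1}=0$, $\omega_j=\omega(4^{-j}a\Lambda)$ for $0\le j<J$, and $\omega_J=1$. The functions $\chi_j=\omega_j-\omega_{j-1}$ $(j=0,\ldots,J)$ form a radial partition of unity. By (\ref{Lam}) and (\ref{der}),
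\[
 |\nabla^i\chi_j|\le C\rho^i,\qquad cs_j\le\rho\le Cs_j\ \text{ on }\supp\chi_j,\qquad\text{where } s_j=2^ja^{1/2}.
\]
For $b\ge p+1$ define
\[
 M_bf=\sum_jP_{\nu_j}(\chi_jf),\qquad \nu_j=\lceil bs_j^2\rceil.
\]
We claim that there is $A\ge1$, depending only on $p$, such that for all $b\ge A$ and $s=1,2,3$,
\begin{equation}\label{op}
 \|M_bf\|_s+\|f-M_bf\|_s\le A\|f\|_s,\qquad\|f-M_bf\|_{s-1}\le Ab^{-1/2}\|f\|_s.
\end{equation}

Fix $j$ and $S=gg^T$. Let $e^z$ have the law of $T_{\nu_j}$ at the identity, and put $S_t=ge^{tz}g^T$ for $0\le t\le1$. Then
\[
 P_{\nu_j}(\chi_jf)(S)=E(\chi_jf)(S_1),\qquad
 (\chi_jf)(S_1)-(\chi_jf)(S)=\int_0^1\partial_t(\chi_jf)(S_t)\,dt.
\]
By Lemma \ref{pilot}, the variable $\zeta=\nu_j\psi(|z|)$ satisfies $\pr(\zeta>v)\le Ce^{-cv}$. Since $\nu_j^{1/2}|z|\le1+\zeta$ and $a\le s_j^2$,
\begin{equation}\label{zeta}
 s_j|z|\le b^{-1/2}(1+\zeta),\qquad a\psi(|z|)\le\zeta/b.
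\end{equation}
Along the path, $\rho$ varies by at most $a\min(|z|,1)$, and $|\nabla\log r|\le\rho$. Thus on the event $H_{j,t}=\{S_t\in\supp\chi_j\}$,
\[
 r(S_t)\le r(S)\exp\{Cs_j|z|+a\psi(|z|)\},\qquad\rho(S_t)\le\rho(S)(1+s_j|z|).
\]
Differentiate with respect to $g$, holding $z$ fixed. Using (\ref{zeta}), which also bounds the conjugation factor $e^{i|z|}$, we find
\begin{align*}
 |\nabla^i\{(\chi_jf)(S_1)\}|&\le C\|f\|_i\,\rho(S)^ir(S)\,e^{Cb^{-1/2}\zeta}\,1_{H_{j,1}},\\
 |\nabla^i\{\partial_t(\chi_jf)(S_t)\}|&\le Cb^{-1/2}\|f\|_{i+1}\,\rho(S)^ir(S)\,(1+\zeta)e^{Cb^{-1/2}\zeta}\,1_{H_{j,t}}.
\end{align*}
For $b$ above a constant, $(1+\zeta)e^{Cb^{-1/2}\zeta}$ has a bounded second moment. This justifies differentiation under the expectation. By the Cauchy--Schwarz inequality, (\ref{op}) follows once $\sum_j\pr(H_{j,t})^{1/2}\le C$. For all but a bounded number of indices $j$, we have $|\rho-\rho(S)|\ge cs_j$ on $\supp\chi_j$. For these indices $H_{j,t}$ implies $a\min(|z|,1)\ge cs_j$, and hence $\zeta\ge c^2s_j^4/a^2=c^216^j$. The sum is therefore bounded, and (\ref{op}) is proved.

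\emph{Step 2: removal of the error.} Let $b_k=b(4A^2)^k$ for $k\ge0$, and
\[
 \epsilon_k=2A^k\prod_{j=\max(0,k-3)}^{k-1}b_j^{-1/2}\qquad(k\ge1).
\]
For $k\ge3$, the product $b_k\epsilon_k$ is a constant multiple of $2^{-k}$. Also $\sum_{k\ge1}\epsilon_k\le Cb^{-1/2}$. Fix $b\ge A$, depending only on $p$, such that $A\sum_{k\ge1}\epsilon_k\le1$, and set
\[
 v_0=r-\sum_{k\ge1}\epsilon_kM_{b_k}r,\qquad v_{k+1}=v_k-M_{b_k}v_k.
\]
By (\ref{op}), the subtracted series has $\|\cdot\|_3$-norm at most one. Hence $0\le v_0\le r$ and $\|v_0\|_3\le2$. Apply the second inequality in (\ref{op}) to the last $\min(k,3)$ steps leading to $v_k$, and the first inequality to the other steps. This gives $|v_k|\le\epsilon_kr$ for $k\ge1$. In particular $v_k\to0$, so that $v_0=\sum_{k\ge0}M_{b_k}v_k$ and
\[
 r=M_{b_0}v_0+\sum_{k\ge1}M_{b_k}(v_k+\epsilon_kr),\qquad0\le v_k+\epsilon_kr\le2\epsilon_kr.
\]
Expanding each $M_{b_k}$ gives the required representation. Since $\lceil b_ks_j^2\rceil\le Cb_k\rho^2$ on $\supp\chi_j$, its cost is at most $C(b_0+\sum_{k\ge1}b_k\epsilon_k)\int\rho^2r\le C\int\rho^2r$.
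\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts (i) and (iii)]
By (\ref{wder}), Lemma \ref{factory} applies to $r=w_m$ with $a=Cm$. This gives an exact estimator with finite mean sample size for every $m\ge p$, with an empty first stage. It remains to reach the constant $c_p$ for large $m$.

Fix $\theta>c_p$, $0<\epsilon<1$ and $R>0$. Put $n=\lceil\theta m\rceil$ and $\tau=\theta/\sigma$, and choose $\eta$ with $1<\eta<\theta/c_p$. By Proposition \ref{const}, $\eta<\tau$. Let
\[
 \beta=1/(\tau-1),\qquad S_x=\exp\{(2/m)^{1/2}x\}\quad(x\in\Tt).
\]
Constants may now depend on $\theta$. They depend on $R$ only if so marked, and never on $\epsilon$. Throughout, $m$ is large in terms of $\theta$, $\epsilon$ and $R$. Probabilities and expectations refer to uniform directions.

\emph{Step 1: the check.} The gradient of $z\mapsto\ell_n(e^z)$ at zero is $-\tau(m/2)^{1/2}y_n$, where
\[
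 y_n=\frac p{\tau(2m)^{1/2}}\sum_{i=1}^n(u_iu_i^T-I/p).
\]
By the central limit theorem, $y_n$ converges in law to a centred normal vector $y$ in $\Tt$ with covariance $\tau^{-1}$ times the identity. By (\ref{local}), the Hessian at zero has mean $n/(2\sigma)$ times the identity. For a small $\delta_0>0$, let $\Bb_n$ be the event that the Hessian is within $n^{2/3}$ of its mean in operator norm, and that
\begin{equation}\label{far}
 \ell_n(S)\ge\eta m\Lambda(S)\qquad\text{whenever }\delta(S)\ge\delta_0.
\end{equation}

We show that $\pr(\Bb_n)\to1$. The Hessian is handled by Chebyshev's inequality. Since $n\lambda\ge(\theta/c_p)m\Lambda$, for (\ref{far}) it suffices to show that, for each $\alpha\in(0,1)$, we have $\ell_n\ge(1-\alpha)^2n\lambda$ on $\{\delta\ge\delta_0\}$ with probability tending to one. For $|z|=1$,
\[
 tz^*+E\log(u^Te_1)^2\le(2/p)\lambda(e^{tz})\le tz^*.
\]
So there is $t_0>\delta_0$ with $\lambda(e^{t_0z})/t_0\ge(1-\alpha)\lambda(e^{tz})/t$ for all such $z$ and all $t\ge t_0$. By the uniform law of large numbers, $\ell_n\ge(1-\alpha)n\lambda$ on $\{\delta_0\le\delta\le t_0\}$ with probability tending to one. The function $t\mapsto\ell_n(e^{tz})$ is convex and vanishes at zero, so $\ell_n(e^{tz})/t$ is nondecreasing. This gives the required bound beyond $t_0$.

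Let $\Aa_n=\Bb_n\cap\{|y_n|\le R\}$. This set of samples is invariant under orthogonal transformations. On $\Aa_n$, Taylor's formula gives
\begin{equation}\label{taylor}
 \ell_n(S_x)=\tau|x|^2/2-\tau\langle y_n,x\rangle+O(m^{-1/3}|x|^2+m^{-1/2}|x|^3).
\end{equation}
Also $m\Lambda(S_x)=|x|^2/2+O(m^{-1/2}|x|^3)$. Because $\eta<\tau$, we can fix $\delta_0$ so small that these expansions and (\ref{far}) imply, on $\Aa_n$,
\begin{equation}\label{global}
 \ell_n(S)\ge\eta m\Lambda(S)-C_R\qquad(S\in\Ss).
\end{equation}

\emph{Step 2: the first stage.} Let $Z_n=\int e^{-\beta\ell_n}$. If $Z_n<\infty$, draw $V$ from the density $e^{-\beta\ell_n}/Z_n$. If the directions of $V^{-1/2}X_1,\ldots,V^{-1/2}X_n$ lie in $\Aa_n$, retain $V$ with probability $1-\epsilon$. In all other cases go to the second stage. This rule is equivariant. The likelihood ratio of the directions under $S$ against $I$ is $e^{-\ell_n(S)}$, and $\ell_n(I)=0$. Evaluating at $V=I$ and using equivariance, we see that the retained draw has the sub-density $q(S,\cdot)$, where $q$ is the radial function
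\[
 q(S)=(1-\epsilon)\,E\{e^{-\ell_n(S)}Z_n^{-1}1_{\Aa_n}\}.
\]
By (\ref{Lam}), (\ref{taylor}) and (\ref{global}), Laplace's method gives
\[
 \gamma_m\sim\Big(\frac m{4\pi}\Big)^{d/2},\qquad
 (\gamma_mZ_n)^{-1}=\{1+o(1)\}(\beta\tau)^{d/2}e^{-\beta\tau|y_n|^2/2},
\]
the latter uniformly on $\Aa_n$. Put $\phi_m=q/w_m$. For fixed $x$ it follows that
\[
 \phi_m(S_x)\to(1-\epsilon)(\beta\tau)^{d/2}\,
 E\big\{e^{\tau\langle y,x\rangle-(\tau-1)|x|^2/2-\beta\tau|y|^2/2}\,1_{\{|y|\le R\}}\big\}.
\]
Complete the square, using $\tau(1+\beta)=\tau^2/(\tau-1)$. The limit becomes
\[
 \phi(x)=(1-\epsilon)\{1-h_R(x)\},\qquad h_R(x)=\pr\{|(\tau-1)x+(\tau-1)^{1/2}\xi|>\tau R\},
\]
where $\xi$ is standard normal in $\Tt$. Moreover, $|\nabla\ell_n|(I)\le C_Rm^{1/2}$ on $\Aa_n$. Hence (\ref{der}) and (\ref{global}) yield
\begin{equation}\label{phider}
 |\nabla^i\phi_m|\le C_R\,\rho_m^i\,e^{-(\eta-1)m\Lambda}\qquad(i=0,\ldots,4).
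\end{equation}
Near $I$, the derivatives $\nabla^i$ and the derivatives in the coordinate $z=\log S$ bound each other, up to constants and terms of lower order. So the first four derivatives of $x\mapsto\phi_m(S_x)$ are locally bounded, uniformly in $m$. By the Arzel\`a--Ascoli theorem, the convergence to $\phi$ is locally uniform, together with three derivatives.

\emph{Step 3: the second stage.} Let $r=w_m-q=w_m(1-\phi_m)$. A derivative of $h_R$ is the expectation of a polynomial in $\xi$ over the event defining $h_R$. H\"older's inequality therefore bounds the derivatives of orders one to three by $Ch_R^{7/8}$, with $C$ independent of $R$. Since $1-\phi\ge\max(\epsilon,h_R)$, the same derivatives of $\phi$ are at most $C\epsilon^{-1/8}(1-\phi)$.

By (\ref{Lam}) and (\ref{phider}) there is $L_R$ such that $\phi_m\le1/2$ and $|\nabla^i\phi_m|\le\rho_m^i$ at all $S_x$ with $|x|\ge L_R$. On $\{|x|\le L_R\}$ we use the convergence from Step 2. Altogether, for large $m$ and on all of $\Ss$,
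\[
 1-\phi_m\ge\epsilon/2,\qquad|\nabla^i\phi_m|\le C\epsilon^{-1/8}\rho_m^i(1-\phi_m)\quad(i=1,2,3).
\]
Thus $r>0$, and the product rule gives $|\nabla^ir|\le C\epsilon^{-1/8}\rho_m^ir$. By (\ref{wder}), Lemma \ref{factory} applies with $a=C\epsilon^{-1/4}m$. Its estimator, applied to new observations, is the second stage.

The second stage is entered with probability $1-\int q=\int r$, whatever $F$ is. The final output has the density $q(S,\cdot)+r(S,\cdot)=w_m(S,\cdot)$, so the estimator is exact. The law of $N$ does not depend on $F$, and
\[
 E(N-n)\le C\int\rho_a^2r\le C\epsilon^{-1/2}\int\rho_m^2r.
\]
Since $r\le w_m$, dominated convergence gives
\[
 m^{-1}\int\rho_m^2r\to E\big[(1+2^{1/2}|\xi|)^2\{\epsilon+(1-\epsilon)h_R(\xi)\}\big].
\]
For large $R$ the limit is at most $C\epsilon$. Then $\pr(N>n)\le C\epsilon$ and $E(N-n)\le C\epsilon^{1/2}m$ for all large $m$. Given $\theta$, both $C\epsilon$ and $C\epsilon^{1/2}$ can be made arbitrarily small. A diagonal sequence with $\theta\downarrow c_p$ proves part (i).

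For part (iii), apply part (i) to the differences $X_{2i}-X_{2i-1}$. They are independent and elliptical, with centre zero and shape $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed} and of Theorem \ref{main}, part (ii)]
For part (i) of Theorem \ref{fixed}, use the estimator of Theorem \ref{main}\,(i) and abstain if $N>n$.

Now let $\theta<c_p$, and choose $S$ with $\theta\lambda(S)<\Lambda(S)$. Let $F_S$ be the law of $e^WS^{1/2}u$, where $u$ is uniform and $W\sim N(0,v)$ is independent of $u$. Under $F_S$, the logarithm of the length of an observation with direction $u_1$ is normal, with mean $-\log(u_1^TS^{-1}u_1)/2$ and variance $v$. Hence
\[
 \kappa=E_{F_I}\log\frac{dF_I}{dF_S}=\lambda(S)+\frac{E\{\log(u^TS^{-1}u)\}^2}{8v}.
\]
Choose $v$ large and $\alpha>0$ small, so that $\theta\kappa+3\alpha<\Lambda(S)$, and let
\[
 H=\Big\{V\in\Ss:\ \frac p2\log\frac{\tr(S^{-1}V)}{\tr V}\ge\Lambda(S)-\alpha\Big\}.
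\]
This is a neighbourhood of $I$, so $\Ww_m(I)(H)\to1$. By (\ref{wish}), $\Ww_m(S)(H)\le e^{-m\{\Lambda(S)-\alpha\}}$. Let $L_n$ be the log-likelihood ratio of $F_I$ against $F_S$ for $n$ observations. For a conservative estimator, a change of measure and (\ref{cons}) give
\[
 \pr_{F_I}(\hV\in\Ss)\le\Ww_m(I)(\Ss\setminus H)+\pr_{F_I}\{L_n>m(\theta\kappa+\alpha)\}
 +e^{m(\theta\kappa+\alpha)}\,\Ww_m(S)(H).
\]
All three terms tend to zero, the second by the law of large numbers. This proves part (ii) of Theorem \ref{fixed}.

Finally, apply this to an exact estimator that abstains when $N>\lfloor\theta m\rfloor$. We obtain $\pr_{F_I}(N\le\theta m)\to0$, and so $\liminf E_{F_I}(N)/m\ge\theta$. As $\theta<c_p$ was arbitrary, part (ii) of Theorem \ref{main} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
Since $h_G(tA)=th_G(A)$ for $t>0$, deviances and partial correlations are functions of $[A]$. This proves (i). Part (ii) is then the stated product-of-betas law in the Gaussian model \citep[Section~5.3.3]{La}. For (iii), let $S^{-1}$ vanish at the missing edges of $G_0$. Then
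\[
 \tr(S^{-1}V)=\{\det h_{G_0}(V)\}^{1/p}\,\tr\{S^{-1}[h_{G_0}(V)]\}.
\]
By (\ref{wish}) and the factorization criterion, $[h_{G_0}(\hV)]$ is sufficient for the family of laws of $\hV$ under $\Ee_p(G_0)$.
\end{proof}

\end{document}
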